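# A Short Convergence Proof for Decentralized Federated Averaging with Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized federated averaging with momentum (DFedAvgM) alternates several local heavy-ball steps with one exchange between neighbors. Sun, Li and Wang stated its main convergence theorem for smooth nonconvex losses. We give a short, self-contained convergence proof, which applies one elementary estimate twice and then takes one descent step. The original theorem cannot be proved exactly as stated, because it is false: we give two one-dimensional convex counterexamples. We prove a corrected inequality under exactly the original hypotheses. We also prove the original inequality, with its original constants, under two further conditions, neither of which can be dropped. The $\mathcal O(1/\sqrt T)$ rate survives, and it does not require bounded gradients.

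## 1 Introduction

In federated averaging [2], clients take several stochastic gradient steps on private data, and a server averages the results. Decentralized training [3] dispenses with the server and lets each client average with its neighbors in a graph. Sun, Li and Wang [1] combined the two ideas with local momentum and called the method DFedAvgM. Their main result, [1, Theorem 1], bounds the gradient at the average of the clients' models.

Their argument uses four lemmas, which control powers of the mixing matrix, the momentum increments, the local drift and the consensus error. This leads to two questions: 1) *Can momentum, local steps and mixing be handled by a single estimate?* 2) *For which parameters is the stated bound true?*

### 1.1 Our Contributions

- **A short proof.** We write the iterates as weighted sums of gradients and estimate these sums in root mean square. The disagreement between clients then satisfies one linear inequality, uniformly in time. There is no recursion for the momentum, drift or consensus error, and no Lyapunov function other than the objective. The whole argument is in Sections 5.1–5.3.

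- **The theorem of [1].** Theorem 2(a) is a corrected version on the entire original parameter range. Theorem 2(b) is the original inequality, unchanged, under two explicit conditions. Without momentum and with mixing rate $\lambda\le 3/4$, these conditions hold automatically.

- **Counterexamples.** Proposition 3 shows that the original inequality fails in two independent ways. It underestimates the effect of slow mixing, and it overestimates the gain from momentum.

### 1.2 More Related Works

**Federated Learning.** Wang et al. [4] analyze local momentum with a server by writing a round as a weighted sum of gradients. Formula (4) and the weight $S$ below are taken from their work. For local SGD with uniformly bounded heterogeneity, drift bounds that do not involve the gradient norm appear in [5].

**Decentralized Training.** The closest analyses are those of Li et al. [6] and Koloskova et al. [7]. They allow local steps but not momentum, and they control the consensus error through sums over time that are coupled to the gradient norms. Takezawa et al. [8] refine the spectral dependence for decentralized SGD. These works also obtain a speedup in the number of clients, which neither [1] nor this paper claims.

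Several of our ingredients are known. Unrolling the mixing step and separating the noise is done in [3], [6]. Consensus bounds valid at all times appear in [9], [10]. Bounding a supremum by a small multiple of itself is the small-gain idea, used for decentralized methods in [11]. The bias of order $\eta/(1-\lambda)$ behind our first counterexample is well known [7], [9]. Our contribution is to combine these ingredients so that the recursions disappear, and to compare the outcome exactly with [1].

**Decentralized Federated Learning.** The analysis of [1] has been carried over to overlay networks [12] and to other local solvers [13]. Our statements about [1] refer to its arXiv version of April 2021. We make no claim about later versions or about the quantized algorithm.

### 1.3 Organizations

Sections 2 and 3 describe the problem and the algorithm. Section 4 states the results, and Section 5 proves them. Section 6 evaluates the counterexamples at specific parameters, and Section 7 concludes.

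### 1.4 Notation

The vectors $\mathbf u(1),\dots,\mathbf u(m)\in\mathbb R^d$ held by the $m$ clients form the rows of a matrix $\mathbf U$, and their average is $\bar{\mathbf u}$. Put $\mathbf P=\mathbf 1\mathbf 1^\top/m$ and $\boldsymbol\Pi=\mathbf I-\mathbf P$. For a random matrix $\mathbf U$ and a random vector $\mathbf v$, define

$$
\|\mathbf U\|_{\mathbb E}^2=\frac1m\sum_{i=1}^m\mathbb E\|\mathbf u(i)\|^2,\qquad \|\mathbf v\|_{\mathbb E}^2=\mathbb E\|\mathbf v\|^2 .
$$

These are Hilbert space norms. We have $\|\mathbf P\mathbf U\|_{\mathbb E}=\|\bar{\mathbf u}\|_{\mathbb E}$, and $\|\mathbf M\mathbf U\|_{\mathbb E}\le\|\mathbf M\|_{\rm op}\|\mathbf U\|_{\mathbb E}$ for every deterministic $m\times m$ matrix $\mathbf M$.

## 2 Problem Formulation and Assumptions

The clients jointly minimize

$$
f(\mathbf x)=\frac1m\sum_{i=1}^m f_i(\mathbf x),\qquad \mathbf x\in\mathbb R^d, \tag{1}
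$$

where $\min f$ is finite. The assumptions are those of [1].

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2.** Conditionally on all earlier steps, a stochastic gradient of client $i$ at $\mathbf x$ has mean $\nabla f_i(\mathbf x)$ and variance at most $\sigma_l^2$. Moreover, $\frac1m\sum_i\|\nabla f_i(\mathbf x)-\nabla f(\mathbf x)\|^2\le\sigma_g^2$ for all $\mathbf x$.

**Assumption 3.** $\|\nabla f_i(\mathbf x)\|\le B$ for all $i$ and $\mathbf x$.

Assumption 3 is needed only for the comparison with [1]. When it holds, we may assume $\sigma_g\le B$. Indeed, a variance is at most the second moment, and lowering $\sigma_g$ only lowers the bounds below.

**Definition 1 (Mixing matrix).** A mixing matrix $\mathbf W=[w_{i,l}]$ is symmetric, positive on the diagonal and on the edges of the communication graph, and zero elsewhere. It has the simple eigenvalue $1$ with eigenvector $\mathbf 1$, and its other eigenvalues lie in $(-1,1)$. Their largest modulus is denoted by $\lambda$.

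By the spectral theorem, $\mathbf P\mathbf W=\mathbf W\mathbf P=\mathbf P$ and $\|\mathbf W^n\boldsymbol\Pi\|_{\rm op}\le\lambda^n$ for $n\ge0$.

## 3 Decentralized Federated Averaging

Fix a stepsize $\eta>0$, a number $K\ge1$ of local steps, and a momentum $0\le\theta<1$. Start from $\mathbf X^0=\mathbf 0$. Round $t\ge0$ sets $\mathbf Y^{t,-1}=\mathbf Y^{t,0}=\mathbf X^t$ and computes

$$
\mathbf Y^{t,k+1}=\mathbf Y^{t,k}-\eta\mathbf G^{t,k}+\theta(\mathbf Y^{t,k}-\mathbf Y^{t,k-1}),\qquad 0\le k<K, \tag{2}
$$

$$
\mathbf X^{t+1}=\mathbf W\mathbf Y^{t,K}. \tag{3}
$$

Row $i$ of $\mathbf G^{t,k}$ is a stochastic gradient of $f_i$ at $\mathbf y^{t,k}(i)$. Numbering the first round $1$ instead of $0$ affects none of our arguments.

The increment in (2) equals $-\eta\sum_{j\le k}\theta^{k-j}\mathbf G^{t,j}$. Summing the increments gives

$$
\mathbf Y^{t,k}=\mathbf X^t-\eta\sum_{j=0}^{k-1}a_{k-j}\mathbf G^{t,j},\qquad a_n:=1+\theta+\dots+\theta^{n-1}. \tag{4}
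$$

A round therefore has *effective stepsize* $h:=\eta S$, where $S:=a_1+\dots+a_K$. The analysis in [1] uses a number $\tilde K$ in place of $S$. They are related by

$$
K\le S=\frac{K-\theta a_K}{1-\theta}\le\tilde K:=\frac{K-\theta}{1-\theta}\le\frac K{1-\theta}. \tag{5}
$$

## 4 Convergence Analysis

Let $\Delta=\mathbb Ef(\bar{\mathbf x}^1)-\min f$. Theorem 1 of [1] asserts that Assumptions 1–3 and

$$
0<\eta\le\frac1{8LK},\qquad 64L^2K^2\eta^2+64LK\eta<1 \tag{6}
$$

imply

$$
\min_{1\le t\le T}\mathbb E\|\nabla f(\bar{\mathbf x}^t)\|^2\le\frac{2\Delta}{\gamma T}+\alpha+\beta. \tag{7}
$$

(The expectation in $\Delta$ is left implicit there.) The constants are

$$
\gamma=\eta\tilde K-\frac{64L^2K^4\eta^3}{\tilde K}-64LK^2\eta^2,\qquad
C_1=8K\sigma_l^2+32K^2\sigma_g^2+\frac{64K^2\theta^2(\sigma_l^2+B^2)}{(1-\theta)^2},
$$

$$
\alpha=\frac{C_1}{\gamma}\Big(\frac{L^2K^2\eta^3}{\tilde K}+L\eta^2\Big),\qquad
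\beta=\frac{64(C_1+32K^2B^2)}{(1-\lambda)\gamma}\Big(\frac{L^4K^4\eta^5}{\tilde K}+L^3K^2\eta^4\Big).
$$

All our upper bounds follow from the next theorem.

**Theorem 1 (General nonconvexity).** *Let Assumptions 1 and 2 hold. Suppose $0<\epsilon\le\frac12$ and $Lh\le\epsilon(1-\lambda)/8$, and put*

$$
R_\epsilon=\frac{7L\eta\sigma_l^2}{1-\theta}+\frac{40L^2h^2\sigma_g^2}{\epsilon(1-\lambda)^2}.
$$

*Then every round satisfies*

$$
\mathbb Ef(\bar{\mathbf x}^{t+1})\le\mathbb Ef(\bar{\mathbf x}^t)-(1-\epsilon)h\,\mathbb E\|\nabla f(\bar{\mathbf x}^t)\|^2+\frac h2R_\epsilon, \tag{8}
$$

*and consequently*

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\bar{\mathbf x}^t)\|^2\le\frac{\Delta}{(1-\epsilon)hT}+R_\epsilon. \tag{9}
$$

The choice $\epsilon=\frac12$ suffices for rates. Smaller values serve to recover the constant $\gamma$ of [1].

**Theorem 2 (The theorem of [1], corrected).** *Let Assumptions 1–3 and (6) hold.*

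*(a) With no further condition,*

$$
\min_{1\le t\le T}\mathbb E\|\nabla f(\bar{\mathbf x}^t)\|^2\le\frac{2\Delta}{hT}+\alpha+\beta^\star,\qquad
\beta^\star=\begin{cases}\dfrac{80L^2h^2\sigma_g^2}{(1-\lambda)^2},&16Lh\le1-\lambda,\\[2mm] B^2,&\text{otherwise.}\end{cases} \tag{10}
$$

*In both cases $\beta^\star\le\big(16LhB/(1-\lambda)\big)^2$.*

*(b) The original inequality (7) holds, even without the term $\beta$, provided that*

$$
\tilde K<2S\qquad\text{and}\qquad Lh\le\Big(1-\frac{\tilde K}{2S}\Big)\min\Big\{\frac{1-\lambda}8,\frac{(1-\lambda)^2}2\Big\}. \tag{11}
$$

By (5), the first condition in (11) holds if $K=1$, if $\theta\le\frac12$, or if $K(1-\theta)\ge2$. The second then holds for all small $\eta$. If $\theta=0$ and $\lambda\le\frac34$, both follow from (6), which forces $LK\eta<1/64$.

The two consequences drawn in [1] take the following form.

**Proposition 1.** *Let Assumptions 1 and 2 hold, let $\eta=1/(LK\sqrt T)$, and suppose $\sqrt T\ge16/((1-\theta)(1-\lambda))$. Then*

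$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\bar{\mathbf x}^t)\|^2\le\frac{4(1-\theta+\theta/K)L\Delta}{\sqrt T}+\frac{7\sigma_l^2}{(1-\theta)K\sqrt T}+\frac{80\sigma_g^2}{(1-\theta)^2(1-\lambda)^2T}.
$$

This recovers the $\mathcal O(1/\sqrt T)$ rate of [1] for every $K$, $\theta$ and $\mathbf W$, without Assumption 3.

**Proposition 2 (PŁ condition).** *Let Assumptions 1 and 2 hold, and let $16Lh\le1-\lambda$. If $\|\nabla f\|^2\ge2\nu(f-\min f)$ everywhere, with $0<\nu\le L$, then*

$$
\mathbb Ef(\bar{\mathbf x}^T)-\min f\le(1-\nu h)^T\big(f(\bar{\mathbf x}^0)-\min f\big)+\frac{R_{1/2}}{2\nu}.
$$

Finally, neither condition in (11) can be omitted.

**Proposition 3.** *In each of the following cases, a one-dimensional convex problem with exact gradients satisfies Assumptions 1–3 and (6) but violates (7).*

*(i) $K=1$, $\theta=0$, $0.999\le\lambda<1$, $L\eta=10^3(1-\lambda)^2$, and $T$ is large.*

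*(ii) $\tilde K>2S$, $\mathbf W$ is any mixing matrix, $\eta$ is small, and $T$ is large depending on $\eta$.*

Thus the threshold $2S$ in (11) is exact, and the order $(1-\lambda)^2$ cannot be improved in general. The example for (i) also attains both branches of $\beta^\star$, up to an absolute constant, when $\lambda\ge\frac12$.

The two failures can be traced to two steps in the proof of [1, Theorem 1]. First, $\|\bar{\mathbf x}^t-\mathbf y^{t,k}(i)\|$ is estimated by a lemma that controls only $\|\mathbf x^t(i)-\mathbf y^{t,k}(i)\|$, so the consensus error is lost. Second, the last local increment is treated as if it had no momentum, which turns $S$ into $\tilde K$.

## 5 Proofs

### 5.1 Technical Lemmas

Write

$$
p=1-\lambda,\qquad \omega^2=\frac{\eta h\sigma_l^2}{1-\theta},\qquad \phi_t=\|\nabla f(\bar{\mathbf x}^t)\|_{\mathbb E},\qquad u_t=\max_{0\le k\le K}\|\mathbf Y^{t,k}-\mathbf P\mathbf X^t\|_{\mathbb E}.
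$$

Every iterate is square integrable, since the gradients grow at most linearly and the noise has bounded variance. As $a_n\le1/(1-\theta)$, the weights in (4) satisfy

$$
\sum_{j<k}\eta a_{k-j}\le h,\qquad \sigma_l^2\sum_{j<k}(\eta a_{k-j})^2\le\omega^2\qquad(0\le k\le K). \tag{12}
$$

Let $\mathbf D^{t,k}$ be the conditional mean of $\mathbf G^{t,k}$. Its rows are $\nabla f_i(\mathbf y^{t,k}(i))$, and their average is $\bar{\mathbf d}^{t,k}$. Comparing these rows with $\nabla f_i(\bar{\mathbf y}^{t,k})$ and with $\nabla f_i(\bar{\mathbf x}^t)$, respectively, Assumptions 1 and 2 give

$$
\|\boldsymbol\Pi\mathbf D^{t,k}\|_{\mathbb E}\le\sigma_g+L\|\boldsymbol\Pi\mathbf Y^{t,k}\|_{\mathbb E},\qquad \|\bar{\mathbf d}^{t,k}-\nabla f(\bar{\mathbf x}^t)\|_{\mathbb E}\le Lu_t. \tag{13}
$$

**Lemma 1.** *For finitely many distinct steps $\ell=(t,k)$ and deterministic $m\times m$ matrices $\mathbf M_\ell$,*

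$$
\Big\|\sum_\ell\mathbf M_\ell\mathbf G^\ell\Big\|_{\mathbb E}\le\sum_\ell\|\mathbf M_\ell\mathbf D^\ell\|_{\mathbb E}+\sigma_l\Big(\sum_\ell\|\mathbf M_\ell\|_{\rm op}^2\Big)^{1/2}.
$$

**Lemma 2.** *If $16Lh\le p$, then for all $t\ge0$ and $0\le k\le K$,*

$$
\|\bar{\mathbf y}^{t,k}-\bar{\mathbf x}^t\|_{\mathbb E}\le h(\phi_t+Lu_t)+\omega, \tag{14}
$$

$$
u_t^2\le20\Big(\frac{h^2\sigma_g^2}{p^2}+\frac{\omega^2}p\Big)+3h^2\phi_t^2. \tag{15}
$$

### 5.2 Proof of Technical Lemmas

#### 5.2.1 Proof of Lemma 1

The matrices $\mathbf M_\ell(\mathbf G^\ell-\mathbf D^\ell)$ are martingale differences, so they are orthogonal. Each has norm at most $\sigma_l\|\mathbf M_\ell\|_{\rm op}$. Apply Pythagoras' theorem to their sum and the triangle inequality to the rest. ∎

#### 5.2.2 Proof of Lemma 2

*The average.* Multiply (4) by $\mathbf P$ and apply Lemma 1. By (13), $\|\mathbf P\mathbf D^{t,j}\|_{\mathbb E}\le\phi_t+Lu_t$. Together with (12), this gives (14).

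*The disagreement.* Let $c$ be the maximum of $\|\boldsymbol\Pi\mathbf Y^{s,k}\|_{\mathbb E}$ over $0\le s\le t$ and $0\le k\le K$. From (3), (4) and $\mathbf X^0=\mathbf 0$,

$$
\boldsymbol\Pi\mathbf Y^{s,k}=-\eta\sum_{j<k}a_{k-j}\boldsymbol\Pi\mathbf G^{s,j}-\eta\sum_{n=1}^s\sum_{j<K}a_{K-j}\mathbf W^n\boldsymbol\Pi\mathbf G^{s-n,j}.
$$

Since $\boldsymbol\Pi^2=\boldsymbol\Pi$, (13) gives $\|\mathbf W^n\boldsymbol\Pi\mathbf D^{s-n,j}\|_{\mathbb E}\le\lambda^n(\sigma_g+Lc)$ for $0\le n\le s$. Lemma 1 and (12) now yield

$$
c\le h(\sigma_g+Lc)\sum_{n\ge0}\lambda^n+\omega\Big(\sum_{n\ge0}\lambda^{2n}\Big)^{1/2}\le\rho+\frac c{16},\qquad \rho:=\frac{h\sigma_g}p+\frac\omega{\sqrt p}.
$$

Hence $c\le\frac{16}{15}\rho$.

*Adding the two.* We have $\mathbf Y^{t,k}-\mathbf P\mathbf X^t=\boldsymbol\Pi\mathbf Y^{t,k}+\mathbf P(\mathbf Y^{t,k}-\mathbf X^t)$. Using (14), $\omega\le\rho$ and $Lh\le\frac1{16}$, we get

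$$
u_t\le c+h(\phi_t+Lu_t)+\omega\le\tfrac{31}{15}\rho+h\phi_t+\tfrac1{16}u_t .
$$

Therefore $u_t^2\le2(\frac{16}{15})^2\big[(\frac{31}{15})^2\rho^2+h^2\phi_t^2\big]\le10\rho^2+3h^2\phi_t^2$, which implies (15). ∎

### 5.3 Proof of Theorem 1

Lemma 2 applies, because $Lh\le\epsilon p/8\le p/16$. Mixing preserves averages, so $\bar{\mathbf x}^{t+1}=\bar{\mathbf y}^{t,K}$. The vector $\nabla f(\bar{\mathbf x}^t)$ is determined before round $t$ begins. Hence (4), (13) and the Cauchy–Schwarz inequality give

$$
\mathbb E\langle\nabla f(\bar{\mathbf x}^t),\bar{\mathbf x}^{t+1}-\bar{\mathbf x}^t\rangle=-\eta\sum_{j<K}a_{K-j}\,\mathbb E\langle\nabla f(\bar{\mathbf x}^t),\bar{\mathbf d}^{t,j}\rangle\le-h\phi_t^2+hL\phi_tu_t .
$$

By the $L$-smoothness of $f$ and (14),

$$
\begin{aligned}
\mathbb Ef(\bar{\mathbf x}^{t+1})-\mathbb Ef(\bar{\mathbf x}^t)
&\le-h\phi_t^2+hL\phi_tu_t+\frac L2\big(h(\phi_t+Lu_t)+\omega\big)^2\\
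&\le-h\phi_t^2+h\Big(\frac\epsilon2\phi_t^2+\frac{L^2u_t^2}{2\epsilon}\Big)+2Lh^2(\phi_t^2+L^2u_t^2)+L\omega^2\\
&\le-\Big(1-\frac{3\epsilon}4\Big)h\phi_t^2+\frac{hL^2}\epsilon u_t^2+L\omega^2 .
\end{aligned}
$$

The last line uses $2Lh\le\epsilon/4\le1/(2\epsilon)$. Now insert (15). Since $3L^2h^2/\epsilon\le\epsilon/4$ and $20Lh/(\epsilon p)\le\frac52$, the right side is at most

$$
-(1-\epsilon)h\phi_t^2+\frac72L\omega^2+\frac{20L^2h^3\sigma_g^2}{\epsilon p^2}=-(1-\epsilon)h\phi_t^2+\frac h2R_\epsilon .
$$

This is (8). Summing over $1\le t\le T$ and dividing by $(1-\epsilon)hT\ge hT/2$ gives (9). ∎

### 5.4 Proof of Theorem 2

It remains only to compare constants. By (5) and (6),

$$
0<\eta K(1-64L^2K^2\eta^2-64LK\eta)\le\gamma\le\eta\tilde K\le\frac{\eta K}{1-\theta}.
$$

Thus $\alpha\ge L\eta(1-\theta)C_1/K$. We use $B\ge\sigma_g$, $K\ge1$, $h\le\eta K/(1-\theta)$, and the inequality $x(1-\theta)^2+y\theta^2\ge xy/(x+y)$ for $x,y>0$. They give

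$$
\alpha\ge\frac{L\eta}{1-\theta}\Big[\big(8(1-\theta)^2+64\theta^2\big)\sigma_l^2+K\big(32(1-\theta)^2+64\theta^2\big)\sigma_g^2\Big]\ge\frac{7L\eta\sigma_l^2}{1-\theta}+21Lh\sigma_g^2. \tag{16}
$$

(a) If $16Lh\le p$, apply (9) with $\epsilon=\frac12$, and use (16). Otherwise, (10) follows from $\|\nabla f\|\le B$. The bound on $\beta^\star$ follows from $\sigma_g\le B$ in the first case and from $16Lh>p$ in the second.

(b) Take $\epsilon=1-\tilde K/(2S)$, which lies in $(0,\frac12]$ by (5) and (11). Theorem 1 applies, and $(1-\epsilon)h=\eta\tilde K/2\ge\gamma/2$. Since $Lh\le\epsilon p^2/2$, the second term of $R_\epsilon$ is at most $20Lh\sigma_g^2$. So $R_\epsilon\le\alpha$ by (16), and (9) implies (7). ∎

### 5.5 Proof of Propositions 1 and 2

For Proposition 1, (5) gives $Lh\le1/((1-\theta)\sqrt T)\le p/16$. So (9) holds with $\epsilon=\frac12$, and $R_{1/2}$ is at most the sum of the last two terms claimed. The ratio $a_n/n$ is nonincreasing, so $S\ge Ka_K/2$. Also $a_K\ge K\theta^{K-1}$. Therefore

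$$
\frac KS\le\frac2{a_K}=2\Big(1-\theta+\frac{\theta^K}{a_K}\Big)\le2\Big(1-\theta+\frac\theta K\Big).
$$

This bounds the remaining term $2\Delta/(hT)=2LK\Delta/(S\sqrt T)$.

For Proposition 2, put $\xi_t=\mathbb Ef(\bar{\mathbf x}^t)-\min f$. With $\epsilon=\frac12$, (8) gives $\xi_{t+1}\le(1-\nu h)\xi_t+hR_{1/2}/2$. Iterating this inequality proves the claim. ∎

### 5.6 Proof of Proposition 3

Let $H$ be the Huber function, defined by $H(0)=0$ and $H'(x)=\max\{-1,\min\{x,1\}\}$. Both examples have $L=1$ and $\sigma_l=0$.

**(i)** Let $K=1$ and $\theta=0$. For now, allow any $0<\lambda<1$ and $0<\eta\le1$. Put $r=\lambda\eta/p$ and

$$
\mathbf W=\frac12\begin{pmatrix}1+\lambda&1-\lambda\\1-\lambda&1+\lambda\end{pmatrix},\qquad f_1(x)=H(x-2r)-x,\qquad f_2(x)=x .
$$

Then $f(x)=\frac12H(x-2r)$, and the assumptions hold with $B=2$ and $\sigma_g=\frac32$.

A round of the algorithm preserves the coordinatewise order on $\mathbb R^2$, because each map $x\mapsto x-\eta f_i'(x)$ is nondecreasing and $\mathbf W$ has positive entries. The point $(2r,0)$ is fixed. Indeed, the gradient step sends it to $(2r+\eta,-\eta)$. Mixing then keeps the mean $r$ and changes the half-difference from $r+\eta$ to $\lambda(r+\eta)=r$.

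The initial point $(0,0)$ lies below $(2r,0)$, and hence so does every iterate. Thus $\bar x^t\le r$, and

$$
|f'(\bar x^t)|^2\ge\tfrac14\min\{1,r\}^2\qquad\text{for all }t. \tag{17}
$$

For $\lambda\ge\frac12$, the right side is at least an absolute constant times $\beta^\star$.

Now take $p\le10^{-3}$ and $\eta=10^3p^2\le10^{-3}$, so that (6) holds. Then $r=10^3\lambda p\le1$, and the right side of (17) equals $250\lambda^2\eta\ge249\eta$. On the other hand, $C_1=72$ and

$$
\frac{\eta(1+\eta)}\gamma=\frac{1+\eta}{1-64\eta-64\eta^2}\le1.1 .
$$

It follows that

$$
\alpha\le80\eta,\qquad \beta\le\frac{15000\,\eta^3}p\le15\eta,
$$

where we used $\eta^2/p=10^6p^3\le10^{-3}$. Since $\Delta$ does not depend on $T$, (7) fails for all large $T$.

Replacing $1-\lambda$ by $(1-\lambda)^2$ in $\beta$ would not repair (7). In this example the modified term is $\mathcal O(\eta^2)$, so the failure persists as $\lambda\to1$.

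**(ii)** Give every client the function $f(x)=H(x-Th-1)$, so that $B=1$ and $\sigma_g=0$. We have $f'=-1$ on $(-\infty,Th]$. By (4) and induction, $x^t(i)=th$ for all $t\le T$. The left side of (7) is therefore $1$.

Since $\Delta\le f(0)=Th+\frac12$, the right side is at most

$$
\Big(\frac{2h}\gamma+\alpha+\beta\Big)+\frac1{\gamma T}.
$$

The expression in parentheses does not depend on $T$, and it tends to $2S/\tilde K<1$ as $\eta\to0$. So (7) fails for small $\eta$ and large $T$. ∎

## 6 Numerical Results

The following values come directly from the formulas in Section 5.6. No simulation is involved.

| Example | $K$ | $\theta$ | $\lambda$ | $\eta$ | Left side of (7) | Right side of (7) as $T\to\infty$ |
|---|---|---|---|---|---|---|
| (i) | $1$ | $0$ | $0.999$ | $10^{-3}$ | $\ge0.249$ | $\le0.095$ |
| (ii) | $2$ | $0.9$ | $0$ | $10^{-6}$ | $1$ | $\le0.53$ |

In the second row, $S=2.9$ and $\tilde K=11$.

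## 7 Concluding Remarks

The convergence of DFedAvgM follows from the closed form (4), two applications of Lemma 1, and one descent step. The bound stated in [1] is false in general. It holds with its original constants under (11), and it holds in the corrected form (10) under the original hypotheses alone. We have not settled the boundary case $\tilde K=2S$ of (7), nor found the best constant in the stepsize condition of (11). Neither point affects the corrected bound or the $\mathcal O(1/\sqrt T)$ rate.

## References

[1] T. Sun, D. Li and B. Wang, "Decentralized federated averaging," arXiv:2104.11375, April 2021.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[3] X. Lian, C. Zhang, H. Zhang, C.-J. Hsieh, W. Zhang and J. Liu, "Can decentralized algorithms outperform centralized algorithms? A case study for decentralized parallel stochastic gradient descent," *NeurIPS*, 2017.

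[4] J. Wang, Q. Liu, H. Liang, G. Joshi and H. V. Poor, "Tackling the objective inconsistency problem in heterogeneous federated optimization," *NeurIPS*, 2020.

[5] B. Woodworth, K. K. Patel and N. Srebro, "Minibatch vs local SGD for heterogeneous distributed learning," *NeurIPS*, 2020.

[6] X. Li, W. Yang, S. Wang and Z. Zhang, "Communication-efficient local decentralized SGD methods," arXiv:1910.09126.

[7] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi and S. U. Stich, "A unified theory of decentralized SGD with changing topology and local updates," *ICML*, 2020.

[8] Y. Takezawa, A. Koloskova and S. U. Stich, "Improved convergence analysis of topology dependence in decentralized SGD," *ICML*, 2026, arXiv:2606.09154.

[9] K. Yuan, Q. Ling and W. Yin, "On the convergence of decentralized gradient descent," *SIAM J. Optim.*, 26(3):1835–1854, 2016.

[10] Q. Li and H.-T. Wai, "Tighter analysis for decentralized stochastic gradient method: Impact of data homogeneity," arXiv:2409.04092.

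[11] A. Nedić, A. Olshevsky and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, 27(4):2597–2633, 2017.

[12] Y. Hua, K. Miller, A. L. Bertozzi, C. Qian and B. Wang, "Efficient and reliable overlay networks for decentralized federated learning," arXiv:2112.15486.

[13] Y. Shi, L. Shen, K. Wei, Y. Sun, B. Yuan, X. Wang and D. Tao, "Improving the model consistency of decentralized federated learning," arXiv:2302.04083.
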